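# The weakest identifiability condition for model selection with large model spaces

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The consistency theory of the extended Bayesian information criterion rests on an identifiability condition that its authors judged probably the weakest possible. We determine how weak such a condition can be. Consider a normal linear model with $n$ observations and $P$ covariates, where $n\le P\le n^\kappa$ and at most $K_0$ covariates are active. Suppose that every model of size at most $K$ that omits an active covariate misses the mean by a squared distance of at least $\delta\sigma^2\log P$. For fixed $K\ge K_0$, the smallest margin $\delta$ that permits uniformly consistent selection for all designs is shown to be $1+K_0^2/K$, up to absolute constant factors. The lower bound applies to every selection rule, and comes from a design built from a randomly thinned product code. The extended criterion needs a margin of order $K_0$ whatever the value of $K$. A corrected least squares rule attains the optimal order when $K\ge3K_0$.

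*Some key words:* Consistency; Extended Bayesian information criterion; Identifiability; Minimax lower bound; Variable selection.

## 1. INTRODUCTION

When covariates outnumber observations, different subsets of them can give nearly the same mean, and some assumption is needed before the true subset can be recovered. Eigenvalue conditions are convenient, but they exclude heavy collinearity. In their study of the extended Bayesian information criterion, or extended BIC, Chen & Chen (2008) assumed instead that the squared distance from the true mean to each competing model grows faster than $\log n$. They suggested that this requirement probably cannot be weakened. Luo & Chen (2013) allowed the true size $K_0$ to diverge. They required a squared distance of larger order than $K_0\log P$, for competitors of size up to a fixed multiple of $K_0$.

A related literature measures separation through eigenvalues, or divides the squared distance by the number of active covariates omitted; see Wainwright (2009), Shen et al. (2012), Guo et al. (2020), Gao & Aragam (2025) and Zhang et al. (2026). On that scale the critical order is $\log P$. For the undivided distance, these results place the answer between $\log P$ and $K_0\log P$. They do not say whether the factor $K_0$ is needed, or whether anything is gained by knowing that much larger models also fit badly.

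We answer both questions when the model sizes are fixed or grow slowly. If the condition covers competitors of size up to $K$, the critical squared distance, in the worst case over designs, has order $(1+K_0^2/K)\log P$. The factor $K_0$ of Luo & Chen (2013) therefore cannot be removed by any method. It does disappear once $K$ reaches order $K_0^2$, although no criterion whose penalty depends only on model size can take advantage of this. To our knowledge, neither the lower bound nor this dependence on $K$ was known.

## 2. A FAMILY OF IDENTIFIABILITY CONDITIONS

Let
$$
y=X\beta+e,\qquad e\sim N(0,\sigma^2I_n), \tag{1}
$$
where $X$ is a nonrandom matrix with columns $x_1,\ldots,x_P$, and $n\le P\le n^\kappa$ for a constant $\kappa\ge1$. A model $s$ is a subset of $\{1,\ldots,P\}$, with size $\nu(s)$ and indicator vector $1_s$. Let $X(s)$ be the corresponding submatrix, and let $H(s)$ project onto its column space. Write $s_0$ for the support of $\beta$, and put
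$$
\Delta(s)=\|\{I-H(s)\}X\beta\|^2,\qquad R(s)=\|\{I-H(s)\}y\|^2 .
$$
A vector is $j$-sparse if it has at most $j$ nonzero components. Let $1\le K_0\le K$ be integers.

*Condition* A: *Identifiability with range $K$ and margin $\delta$.* We have $\nu(s_0)\le K_0$, and
$$
\Delta(s)\ge\delta\sigma^2\log P\quad\text{whenever } s_0\not\subseteq s \text{ and } \nu(s)\le K .
$$

The condition of Chen & Chen (2008) is the case $K=K_0=\nu(s_0)$ with $\delta\to\infty$. That of Luo & Chen (2013) has $K$ proportional to $K_0$ and $\delta/K_0\to\infty$.

A rule $\hat s$ is uniformly consistent for a sequence of designs if $\mathrm{pr}(\hat s\ne s_0)\to0$ uniformly over all $(\beta,\sigma)$ satisfying Condition A. For fixed $K_0$ and $K$, the critical margin $\delta^*(K_0,K)$ is the infimum of those $\delta$ for which every sequence of designs admits a uniformly consistent rule. Define
$$
\rho=1+K_0^2/K .
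$$

Most of our statements allow $K_0$ and $K$ to depend on $n$, subject to
$$
K_0K^2\log(2K)=o(\log P). \tag{2}
$$
This holds automatically for fixed sizes.

## 3. A LOWER BOUND FOR ALL SELECTION RULES

We seek many models whose means are too close together to be told apart, although each mean is far from every competitor of size $K$. A competitor has free real coefficients and may be much larger than the true model, so it is not enough to keep the means apart from one another. The following lemma supplies the required structure.

**LEMMA 1.** *Assume* (2) *and $K_0\ge1600$. Let $g=\lfloor K_0/1600\rfloor$ and $k=800g$. For large $n$ there is a matrix $G$ with entries in $\{0,1,-1\}$ and exactly $k$ nonzero entries in each column, whose columns form $2k$ groups of size at most $P/K_0$, with the following properties.*

(a) *There are at least $P^{3g/4}$ sets $s$, each containing one column from each group, such that $G1_s=0$ and no row of $G(s)$ has more than two nonzero entries.*

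(b) *Every $2K$-sparse vector $z$ satisfies $\|z\|_1+\|Gz\|_1\ge (k/2)\|z\|_\infty$.*

Thus $G$ has a great many sparse null vectors, yet no sparse null vector concentrates on a few coordinates. All proofs are in the appendix.

The construction starts from polynomials evaluated together with their derivatives. It uses the Wronskian bound of Guruswami & Kopparty (2016), a discrete Brascamp–Lieb inequality (Bennett et al., 2010; Christ et al., 2013), and the passage from expansion to an $\ell_1$ inequality due to Berinde et al. (2008). Expansion of such codes was studied by Kalev & Ta-Shma (2022), and Brakensiek et al. (2025) applied Brascamp–Lieb inequalities to them. The additional step here is to show that sets which fail to expand have very small dimension. Random thinning then removes all of them, while leaving the product code with a rate that does not deteriorate with $K$.

**THEOREM 1.** *Assume* (2) *and let $\sigma=1$. There are designs $X$ and families $\mathcal C$ of models of size $K_0$ such that, for large $n$:*

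(i) *all columns have squared norm $n\{1+o(1)\}$, and the eigenvalues of $n^{-1}X^{\rm T}(s)X(s)$ lie in $[1/3,2]$ for every $s\in\mathcal C$;*

(ii) *every $2K$-sparse $z$ satisfies $\|Xz\|^2\ge10^{-6}\rho\,\|z\|_\infty^2\log P$;*

(iii) *if $s_0$ is uniform on $\mathcal C$ and $\beta=1_{s_0}$, then $\sup_{\hat s}\mathrm{pr}(\hat s=s_0)\to0$, the supremum being over all rules.*

If $b$ is supported on a model of size at most $K$ that does not contain $s_0$, then $1_{s_0}-b$ is $2K$-sparse and has a component equal to 1. Hence (ii) gives Condition A with $\delta=10^{-6}\rho$. Selection fails even though the variance, the true size and the nonzero coefficients are known, and the active covariates are well conditioned.

The order $K_0^2/K$ can be explained informally. In the design, each covariate carries a private signal of squared norm comparable to $\log P$, which is slightly too weak to identify the model. The remaining coordinates force a competitor that drops one active covariate to alter the coefficients by an amount of order $K_0$ in $\ell_1$ norm. Spread over at most $2K$ covariates, this alteration has squared Euclidean norm of order at least $K_0^2/K$.

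We have not optimized the constant in Theorem 1. For the range used by Chen & Chen (2008), a simpler design gives a bound that is informative at every size.

**PROPOSITION 1.** *For every fixed $K_0$, $\delta^*(K_0,K_0)\ge K_0+2$.*

## 4. RULES THAT ATTAIN THE BOUND

### 4·1. *The extended BIC*

Up to a term that does not depend on $s$, the criterion is
$$
\mathrm{BIC}_\gamma(s)=n\log R(s)+\nu(s)\log n+2\gamma\log\binom{P}{\nu(s)} .
$$
Part (a) below is the argument of Chen & Chen (2008) and Luo & Chen (2013) with an explicit constant.

**PROPOSITION 2.** (a) *Assume* (2) *and $\delta\ge25K_0$. The minimizer of $\mathrm{BIC}_1$ over $\nu(s)\le K_0$ is uniformly consistent for every sequence of designs.*

(b) *Fix $K\ge K_0$ and $0<\delta<2K_0$. There are designs and coefficients satisfying Condition* A *for which, with probability tending to one, some model $s$ has $\nu(s)=\nu(s_0)$ and $R(s)<R(s_0)$. Hence every criterion of the form $n\log R(s)+\mathrm{pen}\{\nu(s)\}$ is inconsistent.*

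### 4·2. *A corrected least squares rule*

Suppose that $K\ge3K_0$, and let $J=\lfloor(K-K_0)/(2K_0)\rfloor$. For a covariate $a$ and a model $t$ not containing it, put
$$
v_a(t)=\|\{I-H(t)\}x_a\|^{-2},\qquad u_a(t)=v_a(t)\{I-H(t)\}x_a .
$$
Let $V_a$ be the maximum of $v_a(t)$ over such $t$ with $\nu(t)\le K-K_0$. Covariates with $V_a=\infty$ are discarded.

For each remaining $a$, start from the empty model. Repeatedly add the set of at most $2K_0$ covariates, other than $a$, that increases $v_a$ most. Let $t_a$ be the first model from which the next increase is at most $V_a/J$. The first $J$ increases sum to at most $V_a$, so $t_a$ is reached in fewer than $J$ steps. It depends only on the design.

Let $\tilde\beta$ minimize $\|y-Xb\|$ over $K_0$-sparse $b$, and put $\hat\sigma^2=\|y-X\tilde\beta\|^2/n$. Define
$$
\hat\beta_a=\tilde\beta_a+u_a^{\rm T}(t_a)(y-X\tilde\beta),\qquad
\hat s=\{a:|\hat\beta_a|>8\hat\sigma(\rho V_a\log P)^{1/2}\}. \tag{3}
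$$
The correction has the form introduced by Zhang & Zhang (2014). The choice of $t_a$ is an energy increment argument, as in Frieze & Kannan (1999).

**THEOREM 2.** *Assume that $K\ge3K_0$, $K_0\log P=o(n)$ and $\delta\ge256\rho$. Then rule* (3) *is uniformly consistent for every sequence of designs.*

When $K<3K_0$ we have $256\rho>25K_0$, so Proposition 2(a) applies. Together with Theorem 1, this gives the main result.

**COROLLARY 1.** *For all fixed $1\le K_0\le K$,*
$$
10^{-6}\Bigl(1+\frac{K_0^2}{K}\Bigr)\le\delta^*(K_0,K)\le256\Bigl(1+\frac{K_0^2}{K}\Bigr).
$$

## 5. FURTHER DISCUSSION

For sizes that grow subject to (2), the assumption $\delta\to\infty$ guarantees consistent selection for all designs if and only if $K_0^2=O(K)$. The $\log n$ scale of Chen & Chen (2008) can therefore be kept for a diverging true model, provided that competitors of quadratic size are controlled. If only $K=O(K_0)$ is controlled, then a margin of order $K_0$ is necessary, and the extended BIC is optimal in order. For general fixed sizes, Proposition 2 shows that it loses a factor of order $\min(K_0,K/K_0)$.

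These are worst-case statements, and a particular design may need a much smaller margin. Rule (3) involves exhaustive searches and is not offered as a fast algorithm. Finally, Theorem 2 permits $K_0$ to grow like a power of $n$, whereas Theorem 1 requires (2). We do not know whether $1+K_0^2/K$ remains the correct order for such large models.

## APPENDIX

### *Proofs*

Throughout, $L=\log P$ and, by scaling, $\sigma=1$. We write Ent for Shannon entropy in bits. The first lemma is a form of the discrete Brascamp–Lieb inequality, and we include its standard proof.

**LEMMA A1.** *Let $Z_1,\ldots,Z_k$ be subspaces of a finite vector space $V$. Suppose that weights $w_j\ge0$ satisfy $\sum_jw_j\dim(W\cap Z_j)\le\dim W$ for every subspace $W$. Then every random element $Y$ of $V$ satisfies*
$$
\sum_jw_j\,\mathrm{Ent}(Y\mid Y+Z_j)\le\mathrm{Ent}(Y),
$$
*where $Y+Z_j$ denotes the coset of $Y$.*

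*Proof.* We use induction on $\dim V$, and discard indices with $Z_j=0$. Taking $W=Z_j$ shows that $w_j\le1$, so the admissible weights form a polytope. It suffices to treat a vertex. If no constraint with $0\ne W\ne V$ is tight there, at most one weight is nonzero and the claim is immediate.

Otherwise let $W$ be such a tight subspace. The hypothesis holds in $W$ for the subspaces $W\cap Z_j$. It also holds in $V/W$ for the subspaces $(Z_j+W)/W$. Indeed, for $W'\supseteq W$, the intersection of $(Z_j+W)/W$ with $W'/W$ has dimension $\dim(W'\cap Z_j)-\dim(W\cap Z_j)$, and $W$ is tight. By the chain rule,
$$
\mathrm{Ent}(Y\mid Y+Z_j)\le\mathrm{Ent}(Y+W\mid Y+W+Z_j)+\mathrm{Ent}\{Y\mid Y+(W\cap Z_j)\}.
$$
Apply the induction hypothesis in $V/W$ to the first terms, and within each coset of $W$ to the second. The weighted sum is at most $\mathrm{Ent}(Y+W)+\mathrm{Ent}(Y\mid Y+W)=\mathrm{Ent}(Y)$. □

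*Proof of Lemma* 1. *Step* 1: *the alphabet.* Put $\ell=4K$ and $d=g\ell$. By Bertrand's postulate there is a prime $Q$ between one half of $(P/K_0)^{1/(\ell d)}$ and that number. Let $q=Q^{\ell d}\le P/K_0$. By (2), $\log q=\{1-o(1)\}L$ and, for large $n$, $Q>d\ge k$.

Let $\mathbb E$ be the field with $Q^\ell$ elements, identified linearly with $\mathbb F_Q^\ell$. Let $\mathcal V$ be the space of polynomials over $\mathbb E$ of degree less than $d$, so that $|\mathcal V|=q$. For $j=1,\ldots,k$, let $\pi_jf$ be the first $\ell$ Taylor coefficients of $f$ at $j$. We may regard $\pi_jf$ as an $\ell\times\ell$ matrix over $\mathbb F_Q$. Let $Z_j$ be the kernel of $\pi_j$. Dimensions are taken over $\mathbb E$.

Every subspace $W$ of dimension $r\le2K$ satisfies
$$
\sum_{j=1}^k\dim(W\cap Z_j)\le\frac{rd}{\ell-r+1}\le2gr=\frac{kr}{400}. \tag{A1}
$$
To see this for $r\geq 1$, consider the Wronskian of a basis of $W$. A change of basis multiplies it by a nonzero constant, and its degree is less than $rd$. It is nonzero: for a basis with distinct degrees, its leading coefficient is a nonzero multiple of the Vandermonde determinant of those degrees, which are all less than $Q$. Choosing instead a basis that extends one of $W\cap Z_j$ shows that it vanishes at $j$ to order at least $(\ell-r+1)\dim(W\cap Z_j)$. Counting zeros gives (A1).

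*Step* 2: *sets that fail to expand have small dimension.* Say that $f\in S$ collides in $S$ at $j$ if $\pi_jf=\pi_jf'$ for some other $f'\in S$. Call a nonempty $S\subseteq\mathcal V$ a core if $|S|\le2K$ and every element collides in $S$ at $k/4$ or more indices. We claim that the span $W$ of a core $S$ satisfies
$$
\dim W\le10^{-5}|S|. \tag{A2}
$$

Draw $j_1,\ldots,j_{200}$ independently and uniformly from $\{1,\ldots,k\}$. Join two elements of $S$ when they agree under some $\pi_{j_i}$, and let $C$ be the number of connected components. The space $W$ is spanned by one element from each component together with the spaces $W\cap Z_{j_i}$. Taking expectations and using (A1), we obtain $\dim W\le E(C)+(\dim W)/2$. Thus $\dim W\le2E(C)$.

Fix $f\in S$. Put $T_0=\{f\}$ and $T_i=\{f'\in S:\pi_{j_i}f'\in\pi_{j_i}T_{i-1}\}$. These sets increase and lie in the component of $f$. Condition on $T_{i-1}=T$, suppose that $|T|\le2^{50}$, and let $Y$ be uniform on $T$. Lemma A1, applied in $W$ with weights $400/k$, gives
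$$
k^{-1}\sum_j\mathrm{Ent}(Y\mid\pi_jY)\le50/400=1/8 .
$$
The fraction of $T$ that collides in $T$ at $j$ is at most $\mathrm{Ent}(Y\mid\pi_jY)$. Let $\theta$ be the fraction of $T$ that collides at $j_i$ in $S$ but not in $T$. Then $E(\theta)\ge1/4-1/8=1/8$. These elements lie in distinct fibres of $\pi_{j_i}$, and each brings a new element into $T_i$. Hence $|T_i|\ge(1+\theta)|T|$, where
$$
E\{(1+\theta)^{-1}\}\le1-E(\theta)/2\le15/16 .
$$
Each step therefore multiplies $E\{|T_i|^{-1}1(|T_i|\le2^{50})\}$ by at most $15/16$, and
$$
E(|T_{200}|^{-1})\le(15/16)^{200}+2^{-50}<3\times10^{-6}.
$$
Since $C$ is the sum over $f$ of the reciprocal size of its component, (A2) follows.

A core of size $u$ can now be specified by $r=\lfloor10^{-5}u\rfloor$ spanning vectors and $ru$ coefficients in $\mathbb E$. As $u\le2K\le d$, the number of such cores is at most
$$
q^r|\mathbb E|^{ru}\le q^{2r}\le q^{2\times10^{-5}u}. \tag{A3}
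$$

*Step* 3: *thinning the product code.* Take $2k$ copies of $\mathcal V$, of which $k$ are called left groups and $k$ right groups. Let $F$ be a polynomial in two variables over $\mathbb F_Q$, of degree less than $d$ in each. There are $Q^{d^2}=q^g$ such polynomials.

The first $\ell$ Taylor coefficients of $F$ in its first variable at $i$ are polynomials in its second variable. Together they form an element $F_i$ of the $i$th left group. Exchanging the variables gives an element $F'_j$ of the $j$th right group. These $2k$ elements determine $F$, because $k\ell\ge d$, and they satisfy
$$
\pi_jF_i=(\pi_iF'_j)^{\rm T}. \tag{A4}
$$

Retain each element of each group independently with probability $q^{-10^{-4}}$. Say that $F$ survives if all its $2k$ elements are retained. This has probability $q^{-0.16g}$. Given that $F$ survives, a core of size $u$ in a given group is retained with probability at most $q^{-10^{-4}(u-1)}\le q^{-5\times10^{-5}u}$, since $u\ge2$. By (A3), the conditional probability that some core is retained is at most
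$$
2k\sum_{u\ge2}q^{-3\times10^{-5}u}=o(1).
$$
The number of survivors, multiplied by the indicator that no core is retained, therefore has expectation at least $q^{0.84g}/2\ge P^{3g/4}$ for large $n$. Fix a thinning with no retained core and at least $P^{3g/4}$ survivors.

*Step* 4: *the matrix.* The columns of $G$ are the retained elements. Its rows are indexed by triples $(i,j,M)$, where $1\le i,j\le k$ and $M$ is an $\ell\times\ell$ matrix over $\mathbb F_Q$. An element $f$ of the $i$th left group has entry $1$ in the rows $(i,j,\pi_jf)$, for $j=1,\ldots,k$. An element $f$ of the $j$th right group has entry $-1$ in the rows $(i,j,(\pi_if)^{\rm T})$, for $i=1,\ldots,k$. All other entries are zero. By (A4), the survivors give the sets required in (a).

For (b), let $S$ be a nonempty set of at most $2K$ retained elements of one group. It is not a core, so some element collides in $S$ at fewer than $k/4$ indices. Removing that element and repeating gives
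$$
\sum_j|\pi_jS|\ge3k|S|/4. \tag{A5}
$$
Let $b$ be a real $2K$-sparse vector indexed by one group, and let $\pi_jb$ be the vector of its sums over the fibres of $\pi_j$. On each fibre, $|\sum b_f|\ge2\max|b_f|-\sum|b_f|$. The sum of these maxima over fibres is $\int_0^\infty|\pi_j\{f:|b_f|>x\}|\,dx$. Applying (A5) to each level set yields
$$
\sum_j\|\pi_jb\|_1\ge(3k/2-k)\|b\|_1=(k/2)\|b\|_1 .
$$

Now let $z$ be $2K$-sparse, with restrictions $z^{(i)}$ to the left groups and $\bar z^{(j)}$ to the right groups. The block $(Gz)_{ij}$ is the difference between $\pi_jz^{(i)}$ and a relabelling of $\pi_i\bar z^{(j)}$. Hence
$$
(k/2)\|z^{(i)}\|_1\le\sum_j\{\|\bar z^{(j)}\|_1+\|(Gz)_{ij}\|_1\}\le\|z\|_1+\|Gz\|_1 .
$$
The same holds for each right group, which proves (b). □

The next lemma lets us construct designs with any number of rows.

**LEMMA A2.** *Assume* (2). *Let $A$ be a matrix with $P$ columns, and let $\mathcal C$ be a family of models of size $K_0$ with $|\mathcal C|\to\infty$. Suppose that, for some vector $m$ and fixed $\epsilon\in(0,1)$,*
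$$
\|A1_s-m\|^2\le2(1-\epsilon)\log|\mathcal C|\qquad(s\in\mathcal C).
$$
*Then there is an $n\times P$ matrix $X$ for which Theorem* 1(iii) *holds and $\|Xz\|=\{1+o(1)\}\|Az\|$ uniformly over $2K$-sparse $z$.*

*Proof.* Let $\Phi$ have $n$ rows and independent $N(0,1/n)$ entries. On a fixed subspace of dimension $r$, its singular values lie within $(r^{1/2}+x)n^{-1/2}$ of 1 with probability at least $1-2\exp(-x^2/2)$ (Davidson & Szarek, 2001). Take $x^2=6KL$, and apply this to the subspaces spanned by $m$ and $2K$ columns of $A$, which number at most $P^{2K}$. With probability tending to one, $\Phi$ preserves all norms in these subspaces up to a factor $1+o(1)$. Fix such a $\Phi$, and set $X=\Phi A$.

Let $\mathrm{pr}_s$ and $\mathrm{pr}_*$ denote the laws $N(X1_s,I_n)$ and $N(\Phi m,I_n)$, and let $\Lambda_s$ be their log likelihood ratio. For any rule,
$$
\mathrm{pr}_s(\hat s=s)\le\mathrm{pr}_s\{\Lambda_s>(1-\epsilon/2)\log|\mathcal C|\}+|\mathcal C|^{1-\epsilon/2}\,\mathrm{pr}_*(\hat s=s).
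$$
Under $\mathrm{pr}_s$, $\Lambda_s$ is $N(v/2,v)$ with $v\le2\{1-\epsilon+o(1)\}\log|\mathcal C|$. The first term thus tends to zero uniformly, by Chebyshev's inequality. The average of the second over $\mathcal C$ is at most $|\mathcal C|^{-\epsilon/2}$. □

Below, the vectors denoted by $\xi$, $\zeta$ and $\phi$, with any subscripts, are mutually orthonormal.

*Proof of Theorem* 1. Suppose first that $K_0<1600$. Give $A$ the columns $n^{1/2}\phi_a$ for $a<K_0$, and $(n-L)^{1/2}\xi+L^{1/2}\phi_a$ for $a\ge K_0$. Let $\mathcal C$ consist of the sets $\{1,\ldots,K_0-1,a\}$ with $a\ge K_0$. Their means are at squared distance $L$ from a common point. Moreover $A^{\rm T}(s)A(s)=nI$ for $s\in\mathcal C$, and $\|Az\|^2\ge L\|z\|^2$. Since $\rho\le1600$, Lemma A2 with $\epsilon=1/3$ gives the result.

Now let $K_0\ge1600$, and take $G$ from Lemma 1. Put $w^2=L/1600$ and $\Gamma^2=(n/2-w^2)/k$. For a column $G_a$ in group $i$, give $A$ the column
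$$
(n/2)^{1/2}\xi_i+w\phi_a+\Gamma G_a ,
$$
where the rows of $G$ are further orthogonal coordinates. Complete $A$ to $P$ columns with vectors $n^{1/2}\phi_a$. Form $\mathcal C$ by adjoining the same $K_0-2k$ of these extra columns to each set in Lemma 1(a).

All columns have squared norm $n$. For $s\in\mathcal C$, the relevant submatrix of $G$ has absolute column sums $k$ and absolute row sums at most 2, so its squared operator norm is at most $2k$. The eigenvalues of $A^{\rm T}(s)A(s)$ therefore lie in $[n/2,3n/2]$.

By Lemma 1(a), the means $A1_s$ differ only in the terms $w\phi_a$. Their squared distance from a common point is $2kw^2=gL\le(4/3)\log|\mathcal C|$, so Lemma A2 applies with $\epsilon=1/3$. This proves (i) and (iii).

For (ii), let $z$ be $2K$-sparse and let $z'$ be its restriction to the columns of $G$. The vector $Gz'$ is $2Kk$-sparse, and $\Gamma^2\ge kw^2$ for large $n$. Lemma 1(b) and the Cauchy–Schwarz inequality give
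$$
\frac k2\|z'\|_\infty\le(2K)^{1/2}\bigl(\|z'\|+k^{1/2}\|Gz'\|\bigr)\le\frac{2K^{1/2}}{w}\|Az\| .
$$
Since $k\ge K_0/4$, we obtain
$$
\|Az\|^2\ge\frac{K_0^2L}{409600\,K}\|z'\|_\infty^2 .
$$
We also have $\|Az\|^2\ge(L/1600)\|z'\|_\infty^2$. Together these give $\|Az\|^2\ge\rho L\|z'\|_\infty^2/411200$. For an extra column $a$, $\|Az\|^2\ge nz_a^2$, which is stronger. Passing from $A$ to $X$ changes these bounds by a factor $1+o(1)$, and (ii) follows. □

*Proof of Proposition* 1. Let $r=\lfloor K_0/2\rfloor$, and take a prime $Q$ between $P/(2K_0)$ and $P/K_0$. For $i\le K_0$ and $a\in\mathbb F_Q$, let $h_{ia}\in\{0,\ldots,Q-1\}^r$ have components $ai^j\bmod Q$, for $0\le j<r$. Give $A$ the columns
$$
B\xi_i+B^{1/2}h_{ia}+w\phi_{ia},\qquad w^2=2(1-2\epsilon)(K_0-r)L/K_0,
$$
where $\epsilon>0$ is small and the $h_{ia}$ occupy further orthogonal coordinates. Let the remaining columns be zero.

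Among models $\{(i,a_i):i\le K_0\}$, let $\mathcal C$ be a largest class with a common integer sum $\sum_ih_{ia_i}$. Then $|\mathcal C|\ge Q^{K_0}/(K_0Q)^r$. The means are at squared distance $K_0w^2$ from a common point, so Lemma A2 applies for any $B$.

Hold $n$ fixed and let $B\to\infty$. A competitor of size at most $K_0$ that stays at bounded distance from $A1_{s_0}$ must use one column $(i,a'_i)$ for each $i$, with coefficient $1+O(1/B)$. It must then have the same integer sum as $s_0$. Thus $\sum_i(a_i-a_i')i^j=0$ in $\mathbb F_Q$ for $0\le j<r$. By the Vandermonde determinant, the two models differ in at least $r+1$ places.

For sufficiently large $B$, every competitor therefore has squared distance at least $2(1-\epsilon)(r+1)w^2$. Letting $\epsilon\to0$ gives $\delta^*(K_0,K_0)\ge4(r+1)(K_0-r)/K_0\ge K_0+2$. □

For the upper bounds, let $\eta=1/(2\kappa)$. With probability tending to one, uniformly in $X$ and in $K_0$-sparse $\beta$,
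$$
\|\{H(s\cup s_0)-H(s_0)\}e\|^2\le(2+\eta)\nu(s\setminus s_0)L,\qquad
\|H(s\cup s_0)e\|^2\le3K_0L \tag{A6}
$$
for all $s$ with $\nu(s)\le K_0$. The first bound follows from $\mathrm{pr}(\chi_j^2>jx)\le\{x\exp(1-x)\}^{j/2}$, with $x=(2+\eta)L$, by summing over $j\ge1$ and the at most $P^j$ choices of $s\setminus s_0$. The second follows because, by Markov's inequality, $\|H(s_0)e\|^2\le K_0L/2$ with probability at least $1-2/L$. In addition, $\|e\|^2/n\to1$ in probability, and so $R(s_0)/n\to1$.

*Proof of Proposition* 2. (a) Write $H'=H(s\cup s_0)$. Then
$$
R(s)-R(s_0)=\|\{H'-H(s)\}y\|^2-\|\{H'-H(s_0)\}e\|^2 .
$$
If $s_0\not\subseteq s$, Condition A and (A6) bound this below by $\{(5-\sqrt3)^2-3\}K_0L>7K_0L$. Hence $n\log\{R(s)/R(s_0)\}\ge\{7-o_p(1)\}K_0L$, whereas the penalty of $s_0$ is at most $3K_0L$.

If $s$ contains $s_0$ and $j\ge1$ other covariates, (A6) gives $n\log\{R(s_0)/R(s)\}\le\{2+\eta+o_p(1)\}jL$. The penalty increases by at least $\{2+2\eta-o(1)\}jL$. In both cases $s_0$ is preferred, uniformly in $s$.

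(b) Choose $\delta<\delta'<2K_0$, and put $q=\lfloor P/K_0\rfloor-1$. For $i=1,\ldots,K_0$, give $A$ the active column
$$
n^{1/2}(\xi_i+\zeta_i-\bar\zeta)+(\delta'L)^{1/2}\zeta_0/K_0,\qquad\bar\zeta=K_0^{-1}\sum_{i=1}^{K_0}\zeta_i ,
$$
and the inactive columns $n^{1/2}\xi_i+(2L)^{1/2}\phi_{ia}$, for $a\le q$. Let the remaining columns be zero, and take $\beta=1_{s_0}$.

Suppose that $z$ has an active component equal to 1, and let $\bar z$ be the mean of its active components. Then
$$
\|Az\|^2\ge n(1-\bar z)^2+\delta'L\bar z^2\ge\{1-o(1)\}\delta'L .
$$
Set $X=\Phi A$, with $\Phi$ random as in the proof of Lemma A2. Condition A then holds with probability tending to one.

Given $e$, the variables $e^{\rm T}\Phi\phi_{ia}$ are independent $N(0,\|e\|^2/n)$. For each $i$, their maximum over $a$ is $\{1+o_p(1)\}(2L)^{1/2}$. Let $s$ consist of the $K_0$ maximizers. Then
$$
R(s)\le\|e+X(\beta-1_s)\|^2=\|e\|^2+(\delta'+2K_0-4K_0)L+o_p(L),
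$$
while $R(s_0)=\|e\|^2-O_p(1)$. Thus $R(s)<R(s_0)$ with probability tending to one. By Fubini's theorem, both conclusions hold for some nonrandom sequence $\Phi$. □

*Proof of Theorem* 2. Let $a\in s_0$, $a\notin t$ and $\nu(t)\le K-K_0$. Condition A applies to $s=(s_0\cup t)\setminus\{a\}$, and $\Delta(s)\le\beta_a^2/v_a(t)$. Hence $V_a$ is finite and
$$
|\beta_a|\ge16(\rho V_aL)^{1/2}\qquad(a\in s_0). \tag{A7}
$$

Put $z=\beta-\tilde\beta$, which is $2K_0$-sparse. The definition of $\tilde\beta$ gives $\|Xz\|^2\le-2e^{\rm T}Xz$, so (A6) implies $\|Xz\|^2\le12K_0L$. In particular, $\hat\sigma\to1$ in probability, uniformly.

Let $a$ be any covariate with $V_a<\infty$, and write $u=u_a(t_a)$. Let $t'$ be the union of $t_a$ and the support of $z$, with $a$ removed, and write $u'=u_a(t')$. The vector $u'$ is orthogonal to the columns in $t'$ and has inner product 1 with $x_a$. It follows that $u'^{\rm T}Xz=z_a$ and $u'^{\rm T}u=v_a(t_a)=\|u\|^2$. By the choice of $t_a$,
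$$
\|u'-u\|^2=v_a(t')-v_a(t_a)\le V_a/J .
$$

Now
$$
\hat\beta_a-\beta_a=u^{\rm T}e+(u-u')^{\rm T}Xz .
$$
The vectors $u$ are nonrandom and satisfy $\|u\|^2\le V_a$. The normal tail bound therefore gives $|u^{\rm T}e|\le(2V_aL)^{1/2}$ for all $a$, with probability $1-O(L^{-1/2})$. Since $J\ge K/(5K_0)$,
$$
|\hat\beta_a-\beta_a|\le(V_aL)^{1/2}\{2^{1/2}+(60K_0^2/K)^{1/2}\}\le(62\rho V_aL)^{1/2}
$$
for all $a$ simultaneously. Because $\sqrt{62}<8<16-\sqrt{62}$ and $\hat\sigma\to1$, this and (A7) show that $\hat s=s_0$ with probability tending to one, uniformly. □
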